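# Berry–Esseen bounds for maximizers of U-statistics: the cube-root term of rank estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimators of a parameter of fixed dimension that maximize a U-statistic of order 2 whose kernel is a bounded weight times the sign of a difference of linear indices. Han's maximum rank correlation estimator is the main case. We assume that the observations are i.i.d., that one regressor has a smooth conditional density, that the other regressors have all moments, and that the problem is non-degenerate. The error of the normal approximation is then of exact order $n^{-1/3}$. Its leading term is given by the variance of a Chernoff type variable. After a correction of the variance the error is $\mathcal O(n^{-1/2+\gamma})$ for every $\gamma>0$. The error of Efron's bootstrap exceeds $n^{-1/6-\gamma}$ with probability tending to one.

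*Key words and phrases:* U-statistics, U-processes, Berry–Esseen bound, Edgeworth expansion, maximum rank correlation, cube-root asymptotics, bootstrap.

*A.M.S. classification:* 62E20, 60F05, 62G20.

## 1 Introduction and results

Let $X,X_1,\dots,X_n$ be i.i.d. with law $P$. We write $X=(V,Z)$, where $V$ is real and $Z$ takes values in an arbitrary measurable space, and put $A=a(Z)$ for a measurable map $a$ into $\mathbb R^k$. In a regression problem $V$ and $A$ are the regressors, and $Z$ consists of $A$ and the response. Given a measurable weight with $|\lambda|\le1$ and $\lambda(z_1,z_2)=-\lambda(z_2,z_1)$, consider the U-statistics

$$\mathbb U(\theta):=\binom n2^{-1}\sum_{j<l}H_\theta(X_j,X_l),\qquad H_\theta(x_1,x_2):=\lambda(z_1,z_2)\,\operatorname{sign}\big(v_1-v_2+\langle\theta,a(z_1)-a(z_2)\rangle\big). \tag{1}$$

Here $\operatorname{sign}0=0$, so the corresponding von Mises statistic is a multiple of $\mathbb U$. If $\lambda$ is the sign of the difference of the responses, then $\mathbb U$ is Kendall's tau between the response and the index $V+\langle\theta,A\rangle$.

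Let $\Theta\subset\mathbb R^k$ be bounded and open. The function $\mathbb U$ takes finitely many values. Let $\mathcal S$ be the closure of the set of its maximizers in $\Theta$. An *estimator* is any measurable $\hat\theta\in\mathcal S$. We call it *regular* if it is chosen from $\mathcal S$ by a rule that commutes with translations, for instance the lexicographically largest point in a fixed basis.

The objects $P,a,\lambda,\Theta$ do not depend on $n$. No regression model has to hold, but we assume the following.

**(A)** The function $M(\theta):=\mathbb E\,\mathbb U(\theta)$ has a single maximizer $\theta_0$ on the closure of $\Theta$, and $\theta_0\in\Theta$.

**(B)** Given $Z=z$, the index $V_0:=V+\langle\theta_0,A\rangle$ has a positive, infinitely differentiable density $f(\cdot\,|z)$, and

$$\mathbb E\,|A|^p<\infty,\qquad \mathbb E\,\big|f^{(m)}(V_0|Z)/f(V_0|Z)\big|^p<\infty\qquad\text{for all } m,p\ge1. \tag{2}$$

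**(C)** The matrices $J$ and $\Sigma$ below are positive definite:

$$\psi(x):=2\nabla_\theta\,\mathbb E\,H_\theta(x,X)\big|_{\theta_0},\qquad J:=-\nabla^2M(\theta_0),\qquad \Sigma:=J^{-1}\,\mathbb E\,\psi\psi^\top J^{-1}. \tag{3}$$

The derivatives exist by (B). We split the normed estimator into a linear part and a remainder:

$$\mathbb T:=\sqrt n\,(\hat\theta-\theta_0)=W+D,\qquad W:=n^{-1/2}\sum_{j=1}^nJ^{-1}\psi(X_j). \tag{4}$$

To describe $D$, let $\mathbb B$ be the continuous centered Gaussian field on $\mathbb R^k$ with $\mathbb B(0)=0$ and $\mathbb E\,(\mathbb B(y)-\mathbb B(y'))^2=\nu(y-y')$, where

$$\nu(y):=8\,\mathbb E\Big[\lambda^2(Z_1,Z_2)\,|\langle y,A_1-A_2\rangle|\int f(v|Z_1)f(v|Z_2)\,dv\Big]. \tag{5}$$

Put

$$\tau:=\operatorname*{arg\,max}_y\big\{\mathbb B(y)-\tfrac12\langle Jy,y\rangle\big\},\qquad \Gamma:=\mathbb E\,\tau\tau^\top. \tag{6}$$

We denote the centered normal law with covariance $C$ by $\Phi_C$, and its density by $\varphi_C$. The symbol $\ll$ stands for an inequality up to a factor that does not depend on $n$.

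**Theorem 1.** *Assume (A)–(C). Then $\Gamma$ is finite and positive definite. There are matrices $\Gamma_n\to\Gamma$, the same for all estimators, such that the following holds with $\Sigma_n:=\Sigma+n^{-1/3}\Gamma_n$ and any $\gamma>0$. Every estimator satisfies*

$$|\mathbb E\,\mathbb T|+|\operatorname{cov}\mathbb T-\Sigma_n|\ll n^{-1/2+\gamma}, \tag{7}$$

*and $(W,n^{1/6}D)$ converges in law to $\Phi_\Sigma\otimes\mathcal L(\tau)$. Every regular estimator satisfies*

$$\sup_{B\ \mathrm{Borel}}\big|\mathbb P(\mathbb T\in B)-\Phi_{\Sigma_n}(B)\big|\ll n^{-1/2+\gamma}. \tag{8}$$

For a fixed vector $\alpha\ne0$ write

$$s^2:=\langle\Sigma\alpha,\alpha\rangle,\qquad \sigma^2:=\operatorname{var}\langle\alpha,\mathbb T\rangle,\qquad \delta:=n^{-1/3}s^{-2}\langle\Gamma\alpha,\alpha\rangle .$$

Let $\Phi$ be the standard normal distribution function.

**Corollary 2.** *Assume (A)–(C). For every estimator, regular or not,*

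$$\sup_x\big|\mathbb P(\langle\alpha,\mathbb T\rangle/s\le x)-\Phi(x)-\tfrac12\delta\,\Phi''(x)\big|=o(n^{-1/3}). \tag{9}$$

*In particular,*

$$\Delta:=\sup_x\big|\mathbb P(\langle\alpha,\mathbb T\rangle/s\le x)-\Phi(x)\big|\sim\frac{\delta}{2\sqrt{2\pi e}}, \tag{10}$$

*which is of exact order $n^{-1/3}$. On the other hand, for any $\gamma>0$,*

$$\sup_x\big|\mathbb P(\langle\alpha,\mathbb T\rangle/\sigma\le x)-\Phi(x)\big|\ll n^{-1/2+\gamma}. \tag{11}$$

Thus the choice between $s$ and $\sigma$ decides the rate. Resampling the distribution does not remove the error (10). Let $\hat\theta^*$ be an estimator computed from $n$ draws with replacement from the sample, and let $\mathbb T^*:=\sqrt n(\hat\theta^*-\theta_0)$. Write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given the sample, and put

$$\Delta^*:=\sup_{\alpha,x}\big|\mathbb P^*(\langle\alpha,\mathbb T^*-\mathbb T\rangle\le x)-\mathbb P(\langle\alpha,\mathbb T\rangle\le x)\big|.$$

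**Theorem 3.** *Assume (A)–(C). Then $n^{1/6}\,\mathbb E^*(\mathbb T^*-\mathbb T)$ converges in law to $-\tau$, and $\mathbb P(\Delta^*\ge n^{-1/6-\gamma})\to1$ for every $\gamma>0$.*

Our starting point is the theorem of Alberink and Bentkus (2001). They showed that adding a degenerate U-statistic of order 2 to a sum costs only its variance in the Berry–Esseen bound, apart from a correction by one mixed moment. Bentkus, Jing and Zhou (2009) extended this to any fixed order, with a logarithmic loss which Jing, Liu, Wang and Zhou (2026) removed. For general symmetric statistics no such bound holds; see Example 1 of Bentkus, Jing and Zhou. The remainder in (4) is defined by a maximization, so these theorems do not apply to it. We show that the variance nevertheless governs the error. The analogue of the mixed moment is negligible, and the variance term is attained for every fixed law satisfying (A)–(C).

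The maximum rank correlation estimator is due to Han (1987), and Sherman (1993) proved its asymptotic normality. The closest earlier work known to us is that of Subbotin (2007). He bounded the errors of both the normal approximation and the bootstrap by quantities of order close to $n^{-1/6}$. Under (A)–(C), Corollary 2 replaces the first exponent by the exact one, and Theorem 3 shows that the second cannot be improved. Fan, Han, Li and Zhou (2020) gave Bahadur type bounds in growing dimension.

The general inequalities of Chen and Shao (2007) and Shao and Zhang (2022) are of first order in the remainder, so here they cannot go below $n^{-1/6}$. For several non-smooth estimators with a continuous criterion, the rate $n^{-1/2}$ holds exactly or up to logarithms; see Bentkus, Bloznelis and Götze (1997) and Portnoy (2012). Variables like $\tau$ are familiar from Chernoff (1964) and Kim and Pollard (1990) as limits of $n^{1/3}$-consistent estimators. Here $\tau$ is the second term of a $\sqrt n$-consistent one.

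The proof expands the characteristic function of $W+D$ to second order in $D$. Near $\theta_0$ the rescaled criterion is a parabola centered at $W$ plus a rough process of size $n^{-1/4}$, which moves the maximum by about $n^{-1/6}$. We dispose of the first-order term by computing a derivative of the expected *maximal value* in two ways: by replacing one observation, and by shifting the sample. For the second-order term we replace about $\sqrt n$ observations. This moves $W$ by an amount of order one and hardly changes the rough process. The shifts also take the place of Esseen's smoothing lemma.

Three ingredients have known relatives. The expected gain from re-optimizing after one replacement is computed as in the stability theory of Bousquet and Elisseeff (2002). Equivariant estimators inherit smoothness from the observations, as in Klaassen (1984). The stationarity used in Lemma 9 goes back to Groeneboom (1989).

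We note the limits of the results. Condition (B) is stronger than asymptotic normality requires. We do not remove the factor $n^\gamma$, we give no rate for $\Gamma_n\to\Gamma$, and we do not treat estimated variances.

**Notation.** We put $\rho:=n^{-1/6}$ and $R:=n^\eta$, where $\eta>0$ is fixed and sufficiently small, and we take $n$ large. A quantity is *negligible* if it is $\mathcal O(n^{-p})$ for every $p$. An event is *overwhelming* if its complement has negligible probability.

By $\tilde O(b)$ we denote a quantity of norm $\ll R^Cb$, where the exponent $C$ depends only on $k$. For a random quantity this is required on an overwhelming event, with constants uniform in the non-random parameters. The variables concerned have polynomially bounded second moments, so such bounds pass to expectations. Since $\eta$ is arbitrary, it suffices to prove (7) and (8) with right side $\tilde O(n^{-1/2})$.

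## 2 Proof of the corollary of Theorem 1

*Proof of Corollary 2.* Use lexicographic rules in orthogonal bases that start with $\alpha$ and with $-\alpha$. They give regular estimators such that $\langle\alpha,\mathbb T^-\rangle\le\langle\alpha,\mathbb T\rangle\le\langle\alpha,\mathbb T^+\rangle$. Both satisfy (8) with the same $\Sigma_n$. Writing $s_n^2:=\langle\Sigma_n\alpha,\alpha\rangle$, we obtain

$$\sup_x\big|\mathbb P(\langle\alpha,\mathbb T\rangle\le x)-\Phi(x/s_n)\big|\ll n^{-1/2+\gamma}. \tag{12}$$

Uniformly in $x$, we have $\Phi(x/\sqrt{1+h})=\Phi(x)+\frac12h\,\Phi''(x)+\mathcal O(h^2)$ as $h\to0$. Since $s_n^2/s^2=1+\delta+o(n^{-1/3})$, (12) gives (9). Relation (10) follows because $\sup|\Phi''|=(2\pi e)^{-1/2}$ and $\Gamma$ is positive definite. Finally, $|\sigma^2-s_n^2|\ll n^{-1/2+\gamma}$ by (7), so (12) also gives (11). □

## 3 Examples

**Example 4.** Let $b$ be a bounded measurable function, and consider the criterion

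$$\sum_{j\ne l}b(Z_j,Z_l)\,\mathbb I\{V_j+\langle\theta,A_j\rangle>V_l+\langle\theta,A_l\rangle\},$$

with ties counted one half. It is an increasing affine function of (1), with $\lambda$ proportional to $b(z_1,z_2)-b(z_2,z_1)$. Subject to (A)–(C), our results therefore cover the following estimators.

- The choice $b=\mathbb I\{y_1>y_2\}$ gives Han's estimator. For a binary response it maximizes the empirical area under the ROC curve.
- The choice $b=m(y_1)$, with $m$ bounded and increasing, gives the monotone rank estimator of Cavanagh and Sherman (1998).
- The choice $b=\mathbb I\{y_1>y_2,\ y_2\text{ uncensored}\}$ gives the partial rank estimator of Khan and Tamer (2007).

**Example 5.** Let $V,A,\epsilon$ be independent standard normal variables, and let the response be a strictly increasing function of $V+\epsilon$. Take Han's estimator, with $0\in\Theta$. Given $Z$, the variable $V$ is normal with variance $\frac12$, so (B) holds. With $\varphi:=\Phi'$, we find

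$$M(\theta)=\frac2\pi\arcsin\frac1{\sqrt{2(1+\theta^2)}},\qquad \psi(X)=4A\,\varphi(V)\,(2\Phi(\epsilon)-1),\qquad \nu(y)=\frac8\pi|y|.$$

Hence (A) and (C) hold with $\theta_0=0$, $J=2/\pi$ and $\Sigma=2\pi/(3\sqrt3)\approx1.209$.

By Brownian scaling, $\tau$ is $(8\pi)^{1/3}$ times a variable with Chernoff's distribution, whose variance is $0.26356\ldots$ (Groeneboom and Wellner (2001)). Thus $\Gamma\approx2.261$ and $\delta\approx1.87\,n^{-1/3}$. At $n=1000$ the correction $n^{-1/3}\Gamma$ is still about 19% of the limiting variance. By (9), the nominal 95% interval based on $\Sigma$ has coverage $0.95-c_0n^{-1/3}+o(n^{-1/3})$, where $c_0\approx0.21$.

## 4 Proof of Theorem 1

Replacing $V$ by $V_0$, $A$ by $J^{-1/2}A$ and $\theta$ by $J^{1/2}(\theta-\theta_0)$, we may assume that $\theta_0=0$ and $J=I$. The letters $u$ and $\theta$ are always related by $\theta=u/\sqrt n$.

The function $\mathbb U$ is constant on the open cells of a hyperplane arrangement. Its value at any point is the mean of its values on two opposite adjacent cells. Hence rational maximizers are dense in $\mathcal S$, and every estimator is a pointwise limit of measurable maximizers. None of our bounds depends on the choice of maximizer. So in Sections 4.1–4.5 we may assume that $\hat\theta$ is one.

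### 4.1 Decomposition of the criterion

Put $\Lambda(x):=(1+|a(z)|)^3$ and $\chi(x):=a(z)f'(v|z)/f(v|z)$. By (2), the variables $\sup_v|f^{(m)}(v|Z)|\le\int|f^{(m+1)}(v|Z)|\,dv$ have all moments. We have

$$g_\theta(x):=\mathbb E\,H_\theta(x,X)=\mathbb E\,\lambda(z,Z)\Big(2\int_{-\infty}^{v+\langle\theta,a(z)-A\rangle}f(t|Z)\,dt-1\Big).$$

So the derivatives of $g$ in $(\theta,v)$ of orders 1 to 3 are $\ll\Lambda(x)$.

Let $F_{\theta,\beta}(x_1,x_2)$ be the indicator of $|v_1-v_2+\langle\theta,a_1-a_2\rangle|\le\beta|a_1-a_2|$, where $a_j=a(z_j)$. Integrating over $V$ first, we get, for $|\theta'-\theta|\le\beta$,

$$|H_{\theta'}-H_\theta|\le2F_{\theta,\beta},\qquad \mathbb E\,F_{\theta,\beta}(x,X)(1+|\chi(X)|)\ll\beta\Lambda(x). \tag{13}$$

Given $X_j$, the following row sum is binomial. Therefore, for every $p$,

$$\Big\|\sum_{l\ne j}F_{\theta,\beta}(X_j,X_l)\Big\|_p\ll n\beta\qquad\text{if }\beta\ge1/n. \tag{14}$$

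This remains true for observations whose density with respect to $P$ is at most 2.

We use two standard maximal inequalities. Let $\omega_j$ be i.i.d., let $p\ge2$, and let $c_j,c_{jl}$ be constants bounded by 1. First, if $|r_\theta-r_{\theta'}|\le L|\theta-\theta'|$ on a ball of radius $\beta$, and $\bar r_\theta:=r_\theta-\mathbb E\,r_\theta$, then on that ball

$$\Big\|\sup_{\theta,\theta'}\Big|\sum_jc_j(\bar r_\theta-\bar r_{\theta'})(\omega_j)\Big|\,\Big\|_p\ll\sqrt n\,\beta\,\|L\|_p. \tag{15}$$

Second, let $\mathcal K$ be a class of kernels with envelope $F$. Suppose its $L^2(\mu)$ covering numbers at radius $t\|F\|_{L^2(\mu)}$ are at most $C_0t^{-C_0}$, for all $t\le1$ and all finitely supported $\mu$. Writing $\pi K$ for the degenerate Hoeffding component of $K$, we have

$$\Big\|\sup_{K\in\mathcal K}\Big|\sum_{j\ne l}c_{jl}\,\pi K(\omega_j,\omega_l)\Big|\,\Big\|_p\ll\Big\|\Big(\sum_{j\ne l}F^2(\omega_j,\omega_l)\Big)^{1/2}\Big\|_p. \tag{16}$$

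The constants depend only on $p$, $k$ and $C_0$. See van der Vaart and Wellner (1996, Theorem 2.14.1), Nolan and Pollard (1987), and de la Peña and Giné (1999, Chapters 3 and 5). Both inequalities come from symmetrization and chaining, and the weights only decrease the chaining metric.

The $H_\theta$ form a bounded class of VC type. So (16) applies to their differences, with any envelope that is a fixed multiple of an indicator.

Define the rescaled criterion $\mathbb M$ and the process $\xi$ by

$$\mathbb M(u):=n\big(\mathbb U(\theta)-\mathbb U(0)\big)=\langle u,W\rangle-\tfrac12|u|^2+\xi(u). \tag{17}$$

Then

$$\xi(u)=\frac2{n-1}\sum_{j<l}K_u(X_j,X_l),\qquad K_u(x,y):=(H_\theta-H_0)(x,y)-\tfrac12\langle\theta,\psi(x)+\psi(y)\rangle+\tfrac12|\theta|^2. \tag{18}$$

Since $\mathbb E\,\psi=0$ and $J=I$, Taylor's formula gives

$$|\nabla_\theta\,\mathbb E\,K_u(x,X)|\ll|\theta|\Lambda(x),\qquad |\nabla_\theta\,\mathbb E\,K_u(X_1,X_2)|\ll|\theta|^2. \tag{19}$$

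Write $\xi=\xi_1+\xi_2$, where $\xi_2$ is the degenerate part, with kernel $\pi(H_\theta-H_0)$. Put $m(\ell):=\max(\ell,\rho^2)^{1/2}$. By (A) and (C), there is a bounded neighbourhood $\Theta^+$ of the closure of $\Theta$ on which $|\theta|^2\ll M(0)-M(\theta)$.

**Lemma 6.** *For $1\le r\le16R$, $|u|\le r$, $n^{-1/2}\le\ell\le r$ and every $p$,*

$$\Big\|\sup_{|u'-u|\le\ell}|\xi(u')-\xi(u)|\Big\|_p\ll r^3n^{-1/4}\ell^{1/2}. \tag{20}$$

*Simultaneously for all $|u|,|u'|\le2R$,*

$$\xi(u)-\xi(u')=\tilde O\big(n^{-1/4}m(|u-u'|)\big),\qquad \xi_1(u)=\tilde O(n^{-1/2}). \tag{21}$$

*On an overwhelming event, $|W|\le R$ and all maximizers of $\mathbb U$ in $\Theta^+$ satisfy $|u|\le R$. Moreover $D=\tilde O(\rho)$.*

*Proof of Lemma 6.* By (15) and (19), the contribution of $\xi_1$ to (20) is $\ll r^2n^{-1/2}\ell$. By (13), (14) and (16) with $\beta=\ell/\sqrt n$, the contribution of $\xi_2$ is $\ll\beta^{1/2}$. This proves (20).

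For each dyadic $\ell\ge\rho^2$, apply these bounds with radius $2\ell$ at the points of an $\ell$-net of the ball $|u|\le2R$. There are polynomially many such points. Markov's inequality with large $p$ then yields (21).

The Hoeffding decomposition of $\mathbb M$ on $\sqrt n\,\Theta^+$ gives $\mathbb M(u)\le-c_1|u|^2+Y_1|u|+Y_2$ with $c_1>0$. Here $Y_1$ and $Y_2$ are bounded in every $L^p$, by (15) applied to $\nabla g_\theta$ and by (16) with a constant envelope. A maximizer has $\mathbb M(u)\ge0$, which gives the localization. Also $W$ is bounded in every $L^p$.

Finally, $\mathbb M(\mathbb T)\ge\mathbb M(W)$ means that $\frac12|D|^2\le\xi(\mathbb T)-\xi(W)$. So (21) gives $D=\tilde O(\rho)$. □

### 4.2 Shifts of the sample

For $c\in\mathbb R^k$, let $\mathbf X^c$ be the sample in which each $V_j$ is replaced by $V_j-n^{-1/2}\langle c,A_j\rangle$. Its criterion is $\mathbb U(\theta-c/\sqrt n)$. Put $S:=n^{-1/2}\sum_j\chi(X_j)$.

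**Lemma 7.** *Let $G$ be a statistic with $|G|\le1$. The derivatives of each order of $c\mapsto\mathbb E\,G(\mathbf X^c)$ are bounded uniformly in $c$, $n$ and $G$, and the gradient at $0$ is $\mathbb E\,GS$. Furthermore,*

$$\mathbb E\,\chi=0,\qquad 2\,\mathbb E\,g_\theta\chi=-\nabla M(\theta),\qquad \mathbb E\,\chi\psi^\top=I, \tag{22}$$

*and for $|c|\le2R$,*

$$W(\mathbf X^c)=W+c+\tilde O(n^{-1/2}). \tag{23}$$

*Proof of Lemma 7.* Given the $Z_j$, the shifted sample has density $\prod_jf(v_j+n^{-1/2}\langle c,A_j\rangle|Z_j)$. The $L^1$ norms of its derivatives in $c$ do not depend on $c$. At $c=0$, each derivative is the density times a polynomial in the entries of

$$n^{-m/2}\sum_jA_j^{\otimes m}(\log f)^{(m)}(V_j|Z_j),\qquad m\ge1.$$

These sums are bounded in every $L^p$ by (2). For $m=1$ this uses $\mathbb E\,\chi=0$, which holds because $\int f'=0$. This proves the first assertion.

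If $\langle\vartheta,A_j\rangle$ is subtracted from $V_j$ for $j=1,2$, the expectation of $H_\theta$ becomes $M(\theta-\vartheta)$. Differentiating in $\vartheta$ at $0$, and then in $\theta$, gives the rest of (22).

By Taylor's formula,

$$W(\mathbf X^c)-W=-n^{-1}\sum_j\partial_v\psi(X_j)\langle A_j,c\rangle+\tilde O(n^{-1/2}).$$

Integration by parts gives $-\mathbb E\,\partial_v\psi\,A^\top=\mathbb E\,\psi\chi^\top=I$, and (23) follows. □

### 4.3 The first-order term

Write $e_t:=\exp\{i\langle t,W\rangle\}$. Although $D$ is of order $n^{-1/6}$, its correlation with $e_t$ is much smaller.

**Lemma 8.** *For $|t|\le R$ we have $\mathbb E\,De_t=\tilde O(n^{-1/2})$.*

*Proof of Lemma 8.* Let $\mathcal M$ be the maximum of $\mathbb M$ on $\sqrt n\,\Theta$, and put

$$\mathcal F:=\mathcal M-\tfrac12|W|^2=\xi(\mathbb T)-\tfrac12|D|^2.$$

On an overwhelming event $\xi(W)\le\mathcal F\le\xi(\mathbb T)$, so $\mathcal F=\tilde O(n^{-1/4})$. We evaluate $\mathbb E\,(S-it)e_t\mathcal F$ in two ways.

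*Replacing one observation.* A superscript $(j)$ indicates that $X_j$ is replaced by an independent copy $X_j'$. Write $\Delta_jW:=W^{(j)}-W$ and $\Delta_j\xi:=\xi^{(j)}-\xi$. Let $\mathbb E'$ denote integration over the copies, and note that $\mathbb T$ does not depend on them. The gain from re-optimizing is

$$Q_j:=\mathcal M^{(j)}-\mathbb M^{(j)}(\mathbb T)\ge0.$$

By (17),

$$\mathcal F^{(j)}-\mathcal F=Q_j+\langle D,\Delta_jW\rangle-\tfrac12|\Delta_jW|^2+\Delta_j\xi(\mathbb T). \tag{24}$$

Since $\mathbb E\,\mathcal M^{(j)}=\mathbb E\,\mathcal M$, we have $\mathbb E\,Q_j=-\mathbb E\,(\mathbb M^{(j)}-\mathbb M)(\mathbb T)$. By (18),

$$\sum_j\mathbb E'(\mathbb M^{(j)}-\mathbb M)(u)=-\langle u,W\rangle+2\sum_l\int K_u(x,X_l)P(dx)-2\xi(u). \tag{25}$$

By (19) and (21), this is $\tilde O(1)$ simultaneously for $|u|\le R$. Hence $\sum_j\mathbb E\,Q_j=\tilde O(1)$.

Multiply (24) by $n^{-1/2}\chi(X_j')e_t$, sum over $j$ and take expectations. We treat the four terms on the right in turn.

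The first contributes $\tilde O(n^{-1/2})$, because $Q_j\ge0$ and $|\chi(X_j')|\le R$ on an overwhelming event. By (22), the second contributes exactly $\mathbb E\,De_t$. The third contributes $\mathcal O(n^{-1/2})$. For the fourth we have

$$n^{-1/2}\sum_j\mathbb E'\chi(X_j')\Delta_j\xi(u)=2n^{-1/2}\sum_lr_\theta(X_l),\qquad r_\theta(y):=\mathbb E\,\chi(X)(H_\theta-H_0)(X,y)-\tfrac12\theta .$$

Here $r_0=0$, and by (13) the function $r_\theta(y)$ has Lipschitz constant $\ll\Lambda(y)$ in $\theta$. By (22) its mean is $-\frac12(\nabla M(\theta)+\theta)=\mathcal O(|\theta|^2)$. So by (15) the last display is $\tilde O(n^{-1/2})$, simultaneously for $|u|\le R$.

On the left side the term with $\mathcal F$ vanishes, since $\mathbb E\,\chi=0$. In the term with $\mathcal F^{(j)}$ we interchange $X_j$ and $X_j'$ and obtain

$$\mathbb E\Big[\mathcal Fe_t\;n^{-1/2}\sum_j\chi(X_j)\,\mathbb E'\exp\{i\langle t,\Delta_jW\rangle\}\Big].$$

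The inner expectation is $1-in^{-1/2}\langle t,\psi(X_j)\rangle+\tilde O(1/n)$. By (22), the normalized sum is therefore $S-it+\tilde O(n^{-1/2})$. We conclude that

$$\mathbb E\,De_t=\mathbb E\,(S-it)e_t\mathcal F+\tilde O(n^{-1/2}). \tag{26}$$

*Shifting the sample.* Let $|c|\le1$. By the localization in Lemma 6, $\mathcal M(\mathbf X^c)=\mathcal M-\mathbb M(-c)$ on an overwhelming event. With (17) and (23) this gives

$$\mathcal F(\mathbf X^c)=\mathcal F-\xi(-c)+\tilde O(n^{-1/2}). \tag{27}$$

The kernel $h$ of $\xi_2(-c)$ is bounded and degenerate, and $\mathbb E\,|h|\ll n^{-1/2}$ by (13). Hence

$$|\mathbb E\,e_t\xi_2(-c)|\le n\,\Big|\mathbb E\,h(X_1,X_2)\prod_{j=1}^2\big(e^{i\langle t,\psi(X_j)\rangle/\sqrt n}-1\big)\Big|=\tilde O(n^{-1/2}).$$

By (21), the same bound holds with $\xi$ in place of $\xi_2$.

Let $G$ be $e_t$ times the truncation of $\mathcal F$ to $[-1,1]$, and put $\phi(c):=e^{-i\langle t,c\rangle}\mathbb E\,G(\mathbf X^c)$. By (23), (27) and the last bound, $\phi(c)-\phi(0)=\tilde O(n^{-1/2})$ for $|c|\le1$. By Lemma 7, the derivatives of $\phi$ of order $p$ are $\ll R^p$.

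Taylor's formula and the equivalence of norms on polynomials of degree less than $p$ give, for $0<r\le1$,

$$|\nabla\phi(0)|\ll r^{-1}\sup_{|c|\le r}|\phi(c)-\phi(0)|+r^{p-1}R^p.$$

Take $r=R^{-2}$ and $p$ large. Then $\nabla\phi(0)=\mathbb E\,(S-it)G$ is $\tilde O(n^{-1/2})$. The truncation has a negligible effect, so (26) finishes the proof. □

### 4.4 The remainder at a fixed location

Let $\mathcal B:=\{|u|<2\}$, and for $w\in\mathbb R^k$ put

$$\mathbb F_w(u):=\langle u,w\rangle-\tfrac12|u|^2+\xi(u).$$

This is the criterion (17) with $W$ replaced by a non-random vector. Let $u_0(w)$ be the first rational point of $\mathcal B$, in a fixed enumeration, at which $\mathbb F_w$ is within $1/n$ of its supremum over $\mathcal B$. Fix a Lipschitz probability density $\kappa$ supported in the unit ball, and define

$$D_0(w):=u_0(w)-w,\qquad \Gamma_n:=\rho^{-2}\int\kappa(w)\,\mathbb E\,D_0(w)D_0(w)^\top dw. \tag{28}$$

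**Lemma 9.** *For $|w|\le1$, the vector $D_0(w)/\rho$ converges in law to $\tau$. Its moments of each order are bounded uniformly in $w$ and $n$. Consequently $\Gamma_n\to\Gamma$. The matrix $\Gamma$ is positive definite.*

*Proof of Lemma 9.* Put $\zeta_n(y):=\rho^{-2}(\xi(w+\rho y)-\xi(w))$. The point $D_0(w)/\rho$ maximizes $\zeta_n(y)-\frac12|y|^2$ over $(\mathcal B-w)/\rho$ up to $o(1)$. By (20), the oscillation of $\zeta_n$ on a ball of radius $r\in[\rho^2,6/\rho]$ centered in this set has $L^p$ norm $\ll r^{1/2}$.

This has two consequences. For $r\ge2$, the probability of $r/2<|D_0(w)|/\rho\le r$ is $\ll r^{-3p/2}$, which gives the moment bounds. Also, covering a fixed compact set by balls of small radius $r$, we see that the modulus of continuity has $L^p$ norm $\ll r^{1/2-k/p}$. Thus $\zeta_n$ is asymptotically equicontinuous.

Let $\beta:=n^{-2/3}$ and $\theta_n:=w/\sqrt n$. Up to a term that tends to zero in probability, a finite linear combination of values of $\zeta_n$ equals $\frac2{n-1}\sum_{j<l}\pi k_n(X_j,X_l)$. Here $k_n$ is the same combination of the kernels $\beta^{-1/2}(H_{\theta_n+\beta y}-H_{\theta_n})$. By (13), $k_n-\pi k_n\to0$ in $L^2$. Conditioning on $Z_1,Z_2$ and using dominated convergence, we find

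$$2\beta^{-1}\,\mathbb E\,(H_{\theta_n+\beta y}-H_{\theta_n+\beta y'})^2\to\nu(y-y').$$

So the variances converge to those prescribed by $\mathbb B$.

Theorem 1 of Hall (1984) states that a degenerate U-statistic with symmetric kernel $h_n$ is asymptotically normal if

$$\operatorname{tr}(h_n^4)+n^{-1}\mathbb E\,h_n(X_1,X_2)^4=o\big((\mathbb E\,h_n(X_1,X_2)^2)^2\big),$$

where the trace is that of the fourth power of the integral operator. Take $h_n=\pi k_n$. The fourth moment is $\ll1/\beta=o(n)$. Since $h_n$ is a compression of $k_n$, (13) gives, with $F=F_{\theta_n,C_0\beta}$ for a suitable constant $C_0$,

$$\operatorname{tr}(h_n^4)\le\operatorname{tr}(k_n^4)\ll\beta^{-2}\,\mathbb E\,F(X_1,X_2)F(X_2,X_3)F(X_3,X_4)\ll\mathbb E\,\Lambda(X_2)F(X_2,X_3)\Lambda(X_3)\to0.$$

The case of zero limiting variance is trivial. Hence $\zeta_n$ converges in law to $\mathbb B$, uniformly on compact sets.

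We have $\psi(x)=4\,\mathbb E\,\lambda(z,Z)(a(z)-A)f(v|Z)$. So $\nu(y)=0$ implies $\langle y,\psi\rangle=0$ a.s., and then $y=0$ by (C). By scaling, $\mathbb B(y)-\frac12|y|^2\to-\infty$ a.s. as $|y|\to\infty$. A continuous Gaussian process on $\mathbb R^k$ whose increments all have positive variance has a.s. at most one maximizer (Kim and Pollard (1990), Lemma 2.6). Thus $\tau$ is well defined. The argmax theorem (van der Vaart and Wellner (1996), Theorem 3.2.2) gives the convergence in law, and the moment bounds give $\Gamma_n\to\Gamma$.

Suppose that $\langle\alpha,\tau\rangle=0$ a.s. for some $\alpha\neq0$. Let $\mathcal E(w):=\max_y\{\mathbb B(y)-\frac12|y-w|^2\}$, attained at $\tau(w)$. Since $\mathbb B$ has stationary increments, the laws of $\tau(w)-w$ and of $\mathcal E(w)-\mathbb B(w)$ do not depend on $w$. The function $\mathcal E$ is locally Lipschitz, with gradient $\tau(w)-w$ almost everywhere. By Fubini's theorem it is a.s. constant in the direction $\alpha$. Then $\mathbb B(r\alpha)$ is tight as $r\to\infty$, although its variance is $r\nu(\alpha)$. This contradiction shows that $\Gamma$ is positive definite. □

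### 4.5 The second-order term

The next lemma says that $W$ and $D/\rho$ are independent up to an error $\tilde O(\rho)$.

**Lemma 10.** *Let $h:\mathbb R^k\to[0,1]$ have Lipschitz constant at most $R$. Let $\Psi:\mathbb R^k\to\mathbb R$ have Lipschitz constant at most 1, with $\sup|\Psi|=\tilde O(\rho)$. Then*

$$\mathbb E\,h(W)\Psi(D)=\int h\,d\Phi_\Sigma\int\kappa(w)\,\mathbb E\,\Psi(D_0(w))\,dw+\tilde O(\rho^2). \tag{29}$$

*Proof of Lemma 10.*

*Step 1: shifting.* For any sample, let $\Psi^+$ and $\Psi^-$ be the supremum and infimum of $\Psi(u-W)$ over the maximizers $u$ of $\mathbb M$ in $\mathcal B$.

On an overwhelming event, $\int_{|c|\le2R}\kappa(W+c)\,dc=1$ and $|D|<1$. If in addition $\kappa(W+c)>0$, then $\mathbb T+c$ lies in $\mathcal B$ and maximizes the criterion of $\mathbf X^c$ there. By (23), the left side of (29) therefore lies, up to $\tilde O(n^{-1/2})$, between the two numbers

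$$I^\pm:=\int_{|c|\le2R}\mathbb E\,\big[h(W-c)\kappa(W)\Psi^\pm\big](\mathbf X^c)\,dc. \tag{30}$$

It suffices to show that both equal the right side of (29).

*Step 2: tilting.* Let $\bar\psi:=\psi\,\mathbb I\{|\psi|\le R\}$ and $\bar\chi:=\chi\,\mathbb I\{|\chi|\le R\}$. These truncations change moments by negligible amounts. For $|b|\le5R$ and $|c|\le2R$, let $q=q_{b,c}$ be the probability density with respect to $P$ proportional to

$$\exp\big\{n^{-1/2}\big(\langle\Sigma^{-1}b,\bar\psi\rangle+\langle c,\bar\chi\rangle\big)\big\}.$$

Write $\mathbb E_{b,c}$ for expectation under $(qP)^n$. With $\varepsilon:=R^3n^{-1/2}$ we have $|q-1|\le\varepsilon/2$.

Consider the square root of $q_{0,c}$ and the square root of the $P$-density of one shifted observation. Both equal $1+\frac12n^{-1/2}\langle c,\chi\rangle$ up to $\tilde O(1/n)$ in $L^2(P)$. For the second this follows from (2) and Taylor's formula for $\sqrt f$. Squared Hellinger distances are subadditive over products. Hence the law of $\mathbf X^c$ is within $\tilde O(n^{-1/2})$ of $(q_{0,c}P)^n$ in total variation.

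Now expand the normalizing constants and use (22). On the event that no $\psi(X_j)$ is truncated, which is overwhelming under all these laws, we get

$$\prod_j\frac{q_{b,c}(X_j)}{q_{0,c}(X_j)}=\frac{\varphi_\Sigma(W-c-b)}{\varphi_\Sigma(W-c)}\,\big(1+\tilde O(n^{-1/2})\big),$$

with a non-random error term. If $|W|\le1$, the integral of the numerator over $|b|\le5R$ differs negligibly from 1. Inserting this integral in (30), we obtain

$$I^\pm=\iint\mathbb E_{b,c}\,h_c(W)\Psi^\pm\,db\,dc+\tilde O(n^{-1/2}),\qquad h_c(w):=h(w-c)\varphi_\Sigma(w-c)\kappa(w). \tag{31}$$

*Step 3: replacing few observations.* Write $q=1-\varepsilon+\varepsilon q'$, so that $\frac12\le q'\le\frac32$. Take independent $X_j\sim P$, $X_j'\sim q'P$ and Bernoulli variables $I_j$ with mean $\varepsilon$. Let $Y_j:=X_j'$ if $I_j=1$, and $Y_j:=X_j$ otherwise. The sample $\mathbf Y$ has law $(qP)^n$. We claim that, simultaneously for $u,u'\in\mathcal B$,

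$$(\xi_{\mathbf Y}-\xi_{\mathbf X})(u)-(\xi_{\mathbf Y}-\xi_{\mathbf X})(u')=\tilde O\big(n^{-1/2}m(|u-u'|)\big). \tag{32}$$

Use the Hoeffding decomposition in the i.i.d. triples $(X_j,X_j',I_j)$. Consider a ball of radius $\ell$ with $\rho^2\le\ell\ll1$, and put $\beta:=\ell/\sqrt n$.

Write $q=1+(q-1)$ in each variable and apply (13) and (19). We see that $\int K_u(x,y)q(y)P(dy)$ has Lipschitz constant $\ll\varepsilon\Lambda(x)$ in $\theta$, and that its mean under $qP$ has Lipschitz constant $\ll\varepsilon^2$. The same holds with $q=1$. By (15), the constant and linear parts of both processes oscillate by $\tilde O(n^{-1/2}\ell)$ in $L^p$.

The difference of the two kernels vanishes unless $I_j=1$ or $I_l=1$. For the degenerate part we may therefore use the envelope

$$4\max(I_j,I_l)\max\big(F_{\theta,\beta}(X_j,X_l),F_{\theta,\beta}(Y_j,Y_l)\big).$$

The sum of its squares is at most a constant times $N:=\sum_jI_j$ times the largest row sum in (14). Its $L^p$ norm is thus $\tilde O(n\varepsilon\cdot n\beta)$. By (16), the degenerate part oscillates by $\tilde O((\varepsilon\beta)^{1/2})=\tilde O(n^{-1/2}\ell^{1/2})$ in $L^p$. The net argument of Lemma 6 now gives (32).

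*Step 4: the linear part.* Condition on $\mathbf X$ and the $I_j$, whose joint law does not depend on $b$ or $c$. Put $W^0:=n^{-1/2}\sum_{I_j=0}\psi(X_j)$ and $\mu:=N/(n\varepsilon)$. On an overwhelming event, $|W^0|\le R$ and $\mu=1+\tilde O(n^{-1/4})$.

By (22), the sum $n^{-1/2}\sum_{I_j=1}\bar\psi(X_j')$ has conditional mean $\mu(b+c)+\tilde O(n^{-1/2})$. Let $C_b$ be its conditional covariance. The eigenvalues of $C_b/\varepsilon$ are bounded away from $0$ and $\infty$, and $C_b/\varepsilon$ has Lipschitz constant $\tilde O(1)$ in $b$.

We use the following result of Zaitsev (1987), combined with Strassen's theorem. A sum of independent centered vectors in $\mathbb R^k$, each of norm at most $L$, can be coupled with a centered normal vector of the same covariance so that their distance exceeds $x$ with probability at most $C_ke^{-x/(C_kL)}$. Here $L=2R/\sqrt n$. We obtain a vector $\tilde W$ that is conditionally normal with mean $W^0+\mu(b+c)$ and covariance $C_b$, such that $W(\mathbf Y)-\tilde W=\tilde O(n^{-1/2})$.

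After integration over $b$, the conditional density of $\tilde W$ is nearly constant. More precisely, for $|w|\le1$,

$$\int_{|b|\le5R}\varphi_{C_b}\big(w-W^0-\mu(b+c)\big)\,db=1+\til O(n^{-1/4}). \tag{33}$$

Indeed, the argument vanishes at a point $b_0$ with $|b_0|\le4R$. The region $|b-b_0|>R\sqrt\varepsilon$ contributes a negligible amount. In the remaining region, replacing $C_b$ by $C_{b_0}$ changes the integrand by a factor $1+\tilde O(n^{-1/4})$. The resulting integral differs negligibly from $\mu^{-k}$.

*Step 5: stability of the maximizer.* Let $\mathbb F_w$ and $u_0(w)$ be computed from $\mathbf X$. The criterion of $\mathbf Y$ is

$$\mathbb F_{\tilde W}(u)+(\xi_{\mathbf Y}-\xi_{\mathbf X})(u)+\langle u,W(\mathbf Y)-\tilde W\rangle .$$

Compare its values at a maximizer $u\in\mathcal B$ and at $u_0(\tilde W)$, and use (32). There is a non-random $L=\tilde O(n^{-1/2})$, with $L\ge n^{-1/2}$, such that on an overwhelming event every such $u$ satisfies

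$$\mathbb F_w(u)\ge\sup_{\mathcal B}\mathbb F_w-L\,m(|u-u_0(w)|) \tag{34}$$

at $w=\tilde W$. For any $w$, let $d(w)$ be the supremum of $|u-u_0(w)|$ over all $u\in\mathcal B$ that satisfy (34). The function $d$ depends on $\mathbf X$ only. We claim that, for every sample,

$$\int_{|w|\le1}d(w)\,dw\ll\rho^2+L/\rho=\tilde O(\rho^2). \tag{35}$$

The function $E(w):=\sup_{\mathcal B}\mathbb F_w$ is convex and has Lipschitz constant 2. Suppose that $\mathbb F_w\ge E(w)-\epsilon$ at two points more than $\ell$ apart. They differ by more than $\ell/\sqrt k$ in some coordinate. The second difference of $E$ at $w$ in that coordinate, with step $r:=3\sqrt k\,\epsilon/\ell$, is then at least $r\ell/\sqrt k-2\epsilon=\epsilon$.

This second difference is non-negative, and its integral along each line in that direction is at most $4r^2$. Hence such points $w$ occupy a volume $\ll r^2/\epsilon\ll\epsilon/\ell^2$ in the unit ball. For $\ell\ge\rho^2$ take $\epsilon=L\sqrt{2\ell}$. We find that $\{\ell<d\le2\ell\}$ has volume $\ll L\ell^{-3/2}$ there. Multiplying by $2\ell$ and summing over $\ell=2^j\rho^2$ proves (35).

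*Step 6: conclusion.* On an overwhelming event,

$$|\Psi^\pm(\mathbf Y)-\Psi(D_0(\tilde W))|\le d(\tilde W)+\tilde O(n^{-1/2}).$$

Since $h_c$ has Lipschitz constant $\ll R$, it follows that

$$\big|\mathbb E_{b,c}\,h_c(W)\Psi^\pm-\mathbb E\,h_c(\tilde W)\Psi(D_0(\tilde W))\big|\le\mathbb E\,h_c(\tilde W)d(\tilde W)+\tilde O(n^{-1/2}).$$

Integrate over $b$ and apply (33) conditionally. By (35), and because $n^{-1/4}\sup|\Psi|=\tilde O(\rho^2)$, we get

$$\int\mathbb E_{b,c}\,h_c(W)\Psi^\pm\,db=\int h_c(w)\,\mathbb E\,\Psi(D_0(w))\,dw+\tilde O(\rho^2).$$

Finally, $\int_{|c|\le2R}h_c(w)\,dc$ differs negligibly from $\kappa(w)\int h\,d\Phi_\Sigma$. With (31), this proves (29). □

### 4.6 Expansion of the characteristic function and smoothing

Apply Lemma 10 to $\Psi=\rho\Psi_0(\cdot/\rho)$, with $\Psi_0$ bounded and 1-Lipschitz. Together with Lemma 9, this proves the convergence of $(W,D/\rho)$.

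Next choose $L=\tilde O(\rho)$ such that each of the events $|D|\le L$ and $|D_0(w)|\le L$ is overwhelming, uniformly for $|w|\le1$. For a unit vector $\alpha$, apply Lemma 10 with $\Psi(x)=\min(\langle\alpha,x\rangle^2,L^2)/(2L)$. Take for $h$ the functions $1$, $\frac12(1+\cos\langle t,\cdot\rangle)$ and $\frac12(1+\sin\langle t,\cdot\rangle)$. Since $\rho^3=n^{-1/2}$, we obtain

$$\mathbb E\,e_t\langle t,D\rangle^2=\rho^2\langle\Gamma_nt,t\rangle\,e^{-\langle\Sigma t,t\rangle/2}+\tilde O(n^{-1/2}),\qquad|t|\le R.$$

Also $\mathbb E\,|D|^3=\tilde O(n^{-1/2})$, and $\mathbb E\,e_t=e^{-\langle\Sigma t,t\rangle/2}+\mathcal O(|t|^3n^{-1/2})$. A Taylor expansion in $D$ and Lemma 8 now give

$$\mathbb E\,e^{i\langle t,\mathbb T\rangle}=e^{-\langle\Sigma_nt,t\rangle/2}+\tilde O(n^{-1/2}),\qquad|t|\le R. \tag{36}$$

By passage to the limit, (29) and (36) hold for every estimator.

Let $\mathcal J$ be a real Schwartz function whose Fourier transform equals 1 near the origin and vanishes outside the unit ball. Put $\mathcal J_R(x):=R^k\mathcal J(Rx)$. By (36), the convolution $(\mathcal L(\mathbb T)-\Phi_{\Sigma_n})*\mathcal J_R$ has a density that is uniformly $\tilde O(n^{-1/2})$. Both laws have negligible mass and second moments outside $\{|x|\le R\}$. Therefore

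$$\int(1+|x|^2)\,\big|(\mathcal L(\mathbb T)-\Phi_{\Sigma_n})*\mathcal J_R(x)\big|\,dx=\tilde O(n^{-1/2}). \tag{37}$$

The function $\mathcal J_R$ has integral 1, and its other moments vanish. So convolution with it preserves moments, and (7) follows.

Now let the estimator be regular. By Lemma 6, on an overwhelming event $\mathbb T(\mathbf X^c)=\mathbb T+c$ for all $|c|\le1$. The integral of $|\mathcal J_R|$ outside the unit ball is negligible. Hence, up to a negligible error uniform in the Borel set $B$,

$$(\mathcal L(\mathbb T)*\mathcal J_R)(B)=\int\mathbb P(\mathbb T(\mathbf X^c)\in B)\,\mathcal J_R(c)\,dc .$$

By Lemma 7 and Taylor's formula, the right side is $\mathbb P(\mathbb T\in B)+\mathcal O(R^{-p})$ for every $p$. Likewise, convolution with $\mathcal J_R$ changes $\Phi_{\Sigma_n}$ negligibly in total variation. Thus (37) gives (8), and Theorem 1 is proved. □

## 5 Proof of Theorem 3

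We keep the normalization of Section 4, and may again assume that $\hat\theta^*$ is a maximizer. A star means that a statistic is evaluated at the bootstrap sample, with the same functions $\psi,\chi,K_u$. In particular $\mathbb T^*=W^*+D^*$ and $\mathbb E^*W^*=W$.

Let $N_j$ be the number of times $X_j$ is drawn. The $N_j$ are independent of the sample, and $\max N_j\le\log n$ on an overwhelming event. Given the $N_j$, the criterion $\mathbb M^*$ is a sum over $j\ne l$ with weights $N_jN_l$, whose total is then at least $n^2/2$. Inequalities (15) and (16) allow for weights. So the proof of Lemma 6 shows that $|\mathbb T^*|,|W^*|\le R$ on an overwhelming event.

Moreover, simultaneously for $|u|\le R$, each of

$$\xi^*(u),\qquad n^{-1}\sum_{j,l}N_jK_u(X_l,X_j),\qquad n^{-3/2}\sum_{j,l}N_j\chi(X_l)K_u(X_l,X_j) \tag{38}$$

is $\tilde O(n^{-1/4})$. Terms with coinciding observations are harmless, since $K_u(X_j,X_j)=\tilde O(n^{-1/2})$. The other terms of the first two expressions are estimated as in (21). In the third, the kernel has mean $\mathcal O(|\theta|^2)$, and its projections are $r_\theta(y)$ from the proof of Lemma 8 and $\chi(x)\,\mathbb E\,K_u(x,X)$. Both are Lipschitz in $\theta$ and vanish at $0$. Hence (15), and (16) with an envelope not depending on $n$, bound the third expression by $\tilde O(n^{-1/2})$.

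As before, it follows that $\mathcal F^*=\tilde O(n^{-1/4})$. By Markov's inequality, all these bounds may be used under $\mathbb E^*$, for samples in an overwhelming event.

Apply (24) to the bootstrap sample, with copies $X_j'$ drawn from the empirical law. The right side of (25) becomes $\langle u,W-W^*\rangle$, plus twice the second expression in (38), minus $2\xi^*(u)$. Thus $\sum_j\mathbb E^*Q_j^*=\tilde O(1)$.

Let $\hat\chi$ be the sample mean of $\chi$, and let $\hat C=I+\tilde O(n^{-1/2})$ be the sample covariance of $\chi$ and $\psi$. Multiply (24) by $n^{-1/2}(\chi(X_j')-\hat\chi)$, sum over $j$ and apply $\mathbb E^*$. We argue as for (26) with $t=0$, bounding the last term of (24) by means of (38). This gives

$$\hat C\,\mathbb E^*D^*=\mathbb E^*\Big[\mathcal F^*\,n^{-1/2}\sum_j(\chi(X_j^*)-\hat\chi)\Big]+\tilde O(n^{-1/4})=\tilde O(n^{-1/4}).$$

Consequently

$$\mathbb E^*(\mathbb T^*-\mathbb T)=-D+\tilde O(n^{-1/4}),$$

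and the first assertion follows from Theorem 1.

Up to negligible tails, the two laws compared in $\Delta^*$ are carried by the ball of radius $2R$. Their means therefore differ by at most $4R\Delta^*$, apart from a negligible term. With (7) we get

$$4R\,\Delta^*\ge|D|-\tilde O(n^{-1/4}).$$

On a line through the origin, $\mathbb B$ is a non-degenerate Brownian motion, so $\mathbb P(\tau=0)=0$. Hence $\Delta^*\ge\rho R^{-2}$ with probability tending to one. Since $\eta$ is arbitrary, the theorem is proved. □
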